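# The exact number of scalar bounds in the Bishop–Phelps lemma on spaces with separable dual, and related lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the order cone has the angle property, the Bishop–Phelps lemma produces minimal points from one scalar lower bound. Flores-Bazán, Gutiérrez and Novo extended it to weakly complete sets and based normal cones, at the price of a lower bound for every positive functional. We determine how many of these bounds are needed. For a nontrivial closed normal cone in a Banach space with separable dual, the number is 1 if the cone has the angle property. Otherwise it is exactly $\operatorname{non}(\mathcal M)$, the least cardinality of a nonmeager set of reals. This is proved in ZFC, and the lower bound holds in every Asplund space. In an arbitrary Banach space, a cone without the angle property needs at least $\operatorname{cov}(\mathcal N)$ bounds. Consistently, fewer than $\operatorname{non}(\mathcal M)$ suffice for such a cone in a separable space which is not Asplund.

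**Keywords.** Strong minimal point, Bishop–Phelps lemma, scalarization, normal cone, angle property, Asplund space, repeated averages, cardinal characteristics of the continuum.

**Mathematics subject classification.** 46N10, 46B40, 90C29, 03E17.

## 1 Introduction

Existence theorems for minimal points in an ordered linear space usually combine a condition on the order cone with a boundedness condition on the feasible set (see [9, 12, 17]). In the Bishop–Phelps lemma (see [2, 5]), the cone has the angle property and a single positive functional is bounded from below on the set.

Flores-Bazán, Gutiérrez and Novo [7] derived several results of this kind from their Brézis–Browder principle. One functional suffices under the angle property [7, Proposition 5.1 and Theorem 5.4(d)]. For a closed, based and weakly normal cone, a weakly complete set has a strong minimal point provided that *all* positive functionals are bounded from below on it [7, Corollary 5.2]. In [7, Remark 5.3] they describe the hypotheses on the cone and on the set as complementary.

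The objective of this work is to measure that trade-off. We denote by $\operatorname{bp}(D)$ the least number of positive functionals, fixed in advance, that can replace the whole polar cone of $D$ in [7, Corollary 5.2]. One might expect this number to grow gradually as the cone gets worse. We prove that it takes only two values when the space has separable dual: it is 1 under the angle property and $\operatorname{non}(\mathcal M)$ for every other closed normal cone (Corollary 5.1). In separable reflexive spaces, the same holds with closed sets in place of weakly complete ones. The main step is the lower bound, which is valid in all Asplund spaces (Theorem 5.1).

The closest earlier results known to us concern uniform boundedness without an order. Saxon and Sánchez Ruiz [13], Brian and Stuart [6] and Sobota [16] placed the least dimension of an infinite-dimensional normed barrelled space between $\max\{\mathfrak b,\operatorname{cov}(\mathcal N)\}$ and $\operatorname{non}(\mathcal M)$. Arguments of the same kind give these estimates for cones, and the two ends can differ (see [8]). The difficulty in closing the gap for cones is that only positive combinations of vectors may be used. We handle it with the repeated averages of Argyros, Mercourakis and Tsarpalias [1], the partition theorem of Nash-Williams [11] and a theorem of Shelah [15].

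The paper is organized as follows. Section 2 fixes the notation and collects three combinatorial lemmas. Section 3 introduces $\operatorname{bp}(D)$ and gives its general estimates. Section 4 studies averages in the order cone, and Section 5 uses them to prove the main theorem. Section 6 shows that the Asplund assumption cannot be removed in ZFC.

## 2 Notations and preliminaries

Throughout, $Y$ is a real Banach space and $D\neq\{0\}$ is a closed convex pointed cone in $Y$. We write $y\le_D z$ if $z-y\in D$, and
$$D^+=\{\xi\in Y^*:\xi(d)\ge0\ \ \forall d\in D\},\qquad S_D=\{d\in D:\|d\|=1\}.$$
The closed unit ball of $Y^*$ is $B_{Y^*}$. A point $y\in M\subset Y$ is a *strong minimal point* of $M$ if $M\cap(y-D)=\{y\}$. The set $M$ is *weakly complete* if every weakly Cauchy net in $M$ converges weakly to a point of $M$.

The cone is *normal* if there is $c>0$ such that $0\le_D x\le_D y$ implies $\|x\|\le c\|y\|$. This is equivalent to weak normality and to $Y^*=D^+-D^+$ (see [14, Chapter V, §3]). The cone has the *angle property* if some $\xi\in Y^*$ satisfies $\|d\|\le\xi(d)$ on $D$. By separation, this property fails if and only if $0\in\operatorname{cl}\operatorname{conv}S_D$. The space $Y$ is *Asplund* if its separable subspaces have separable duals. Reflexive spaces are Asplund.

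We put $\mathbb N=\{1,2,\dots\}$, and "almost all" means all but finitely many. We use three cardinals (see [3]):

- $\operatorname{non}(\mathcal M)$ is the least size of a nonmeager subset of $\mathbb R$, or equivalently of any nonempty perfect Polish space.
- $\operatorname{cov}(\mathcal N)$ is the least number of null sets that cover $[0,1]$.
- $\mathfrak b$ is the least size of a subset of $\mathbb N^{\mathbb N}$ that is unbounded for eventual domination.

All three are uncountable, $\mathfrak b$ is regular, and $\mathfrak b,\operatorname{cov}(\mathcal N)\le\operatorname{non}(\mathcal M)$. The next two lemmas are standard.

**Lemma 2.1.** Let $w\in\mathbb N^{\mathbb N}$ and let $A_t\subset\mathbb N$ be infinite for each $t\in\mathbb N$. Consider fewer than $\operatorname{non}(\mathcal M)$ mappings $S$ with $S(t)\subset\mathbb N$ and $|S(t)|\le w(t)$. Then there is $e\in\prod_tA_t$ such that, for each of these mappings, $e(t)\notin S(t)$ for almost all $t$.

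*Proof.* Split $\mathbb N$ into sets $J_t$ of size $w(t)$ and identify $A_t$ with $\mathbb N^{J_t}$. For each $S$ choose $f_S\in\mathbb N^{\mathbb N}$ that agrees somewhere on $J_t$ with each member of $S(t)\cap A_t$, for every $t$. By the Miller–Bartoszyński theorem [3, Theorem 2.4.7], given fewer than $\operatorname{non}(\mathcal M)$ functions, some $g\in\mathbb N^{\mathbb N}$ differs from each of them at almost all points. Apply this to the functions $f_S$ and put $e(t)=g|_{J_t}$. $\square$

For nonempty finite sets $s,r\subset\mathbb N$, the notation $s<r$ means $\max s<\min r$. Integers are treated as singletons in such inequalities.

**Lemma 2.2.** There are partitions $P_\gamma$, $\gamma<\mathfrak b$, of $\mathbb N$ into finite intervals with the following property. Given $s_1<s_2<\cdots$, for all sufficiently large $\gamma$ there are infinitely many $i$ such that $s_i$ lies in an interval of $P_\gamma$.

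*Proof.* Take an unbounded family $(f_\gamma)_{\gamma<\mathfrak b}$, increasing for eventual domination, of strictly increasing functions with $f_\gamma(n)>n$. Let the intervals of $P_\gamma$ begin at $1,f_\gamma(1),f_\gamma(f_\gamma(1)),\dots$

Choose $h(n)$ so that $[n,h(n)]$ contains two of the sets $s_i$. For all large $\gamma$ we have $f_\gamma(n)>h(n)$ for infinitely many $n$. For these $n$, the interval $[n,h(n)]$ meets at most two members of $P_\gamma$, so one of the two sets lies in a single member. $\square$

A *slalom* is a mapping $\Pi$ from $\mathbb N$ to the finite subsets of $\mathfrak b$ with $|\Pi(t)|\le t$ and $|\Pi(t)|/t\to0$. We write $\Pi\subset^*\Pi'$ if $\Pi(t)\subset\Pi'(t)$ for almost all $t$. Countably many slaloms $\Pi_i$ always have an upper bound: take $\bigcup_{i\le g(t)}\Pi_i(t)$, where $g(t)\ge0$ tends to infinity slowly enough.

**Lemma 2.3.** There is a family $\mathcal P$ of at most $\mathfrak b$ slaloms with the following property. For every $\varphi:\mathcal P\to\mathfrak b$ there are a $\subset^*$-increasing sequence $(\Pi_\alpha)_{\alpha<\omega_1}$ in $\mathcal P$ and ordinals $\gamma_\alpha\ge\varphi(\Pi_\alpha)$ such that $\gamma_\alpha\in\Pi_{\alpha+1}(t)$ for almost all $t$.

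*Proof.* Suppose first that $\mathfrak b\le\aleph_2$. Then a set of size $\mathfrak b$ has a family of $\mathfrak b$ countable subsets which is cofinal, under inclusion, among all its countable subsets. Start with the constant slaloms $t\mapsto\{\gamma\}$, add an upper bound for each member of such a cofinal family, and repeat $\omega_1$ times. The resulting family $\mathcal P$ has size $\mathfrak b$ and contains an upper bound for each of its countable subsets. The required sequence is now obtained by recursion.

Suppose that $\mathfrak b>\aleph_2$. We use Shelah's approachability theorem [15, §1] in the following form. For each regular $\theta>\aleph_2$ there are countable sets $a_\gamma\subset\theta$, $\gamma<\theta$, such that stationarily many $\delta<\theta$ have a cofinal subset $C_\delta$ of order type $\omega_1$ whose proper initial segments belong to $\{a_\gamma:\gamma<\delta\}$.

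Take $\theta=\mathfrak b$. For every initial segment $a$ of some $a_\gamma$, define $\Pi^a$ by recursion on the order type. It is an upper bound of the slaloms $\Pi^b$, with $b$ a proper initial segment of $a$, and of the constant slaloms given by the elements of $a$. Let $\mathcal P$ consist of all $\Pi^a$.

Given $\varphi$, choose $\delta$ as above and closed under $\gamma\mapsto\varphi(\Pi^{a_\gamma})$. Then $\varphi(\Pi^b)<\delta$ for every proper initial segment $b$ of $C_\delta$. Hence there are increasing proper initial segments $b_\alpha$, $\alpha<\omega_1$, such that $b_{\alpha+1}$ has an element $\gamma_\alpha\ge\varphi(\Pi^{b_\alpha})$. Put $\Pi_\alpha=\Pi^{b_\alpha}$. $\square$

A *tree* is a nonempty set of finite sequences closed under initial segments. Finite subsets of $\mathbb N$ are identified with their increasing enumerations. On a well-founded tree, the rank is defined by
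$$\rho(\tau)=\sup\{\rho(\tau')+1:\tau'\text{ properly extends }\tau\},$$
and the rank of the tree is $\rho(\emptyset)$. A countable well-founded tree has countable rank.

A *front* is a family $\mathcal B$ of nonempty finite subsets of $\mathbb N$ such that each infinite subset of $\mathbb N$ has exactly one initial segment in $\mathcal B$. We use the theorem of Nash-Williams [11]: if a front is split into finitely many classes, then every infinite set has an infinite subset $L$ such that all members of the front contained in $L$ belong to one class.

## 3 Testing families and the Bishop–Phelps lemma

**Definition 3.1.** A set $\Xi\subset D^+$ is a *testing family* if every nonempty weakly complete set $M\subset Y$ on which each $\xi\in\Xi$ is bounded from below has a strong minimal point. When such families exist, $\operatorname{bp}(D)$ is their least cardinality.

**Proposition 3.1.** The following statements are equivalent, and they imply that $D$ is normal.

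(a) $\Xi$ is a testing family.

(b) Every subset of $D$ on which each $\xi\in\Xi$ is bounded is norm bounded.

If $Y$ is reflexive, they are also equivalent to:

(c) Every nonempty closed set on which each $\xi\in\Xi$ is bounded from below has a strong minimal point.

*Proof.* Suppose that $A\subset D$ violates (b). By uniform boundedness there are $g\in Y^*$ and $a_i\in A$ with $g(a_i)\ge2^i$. Put $y_n=-\sum_{i\le n}2^{-i}a_i$ and $M=\{y_n:n\in\mathbb N\}$. Each $\xi\in\Xi$ is bounded on $M$, and $M$ has no strong minimal point. Since $g(y_{n+1})\le g(y_n)-1$, weakly Cauchy nets in $M$ are eventually constant. Thus $M$ is weakly complete and closed, so (a) and (c) fail.

Assume (b). Applying it to $\{x:0\le_Dx\le_Dy\text{ for some }\|y\|\le1\}$ shows that $D$ is normal. Let each $\xi\in\Xi$ be bounded from below on $M$, and fix $y\in M$. By (b), the section $M_y=M\cap(y-D)$ is bounded. By Zorn's lemma, it suffices to find a lower bound in $M_y$ for each nonempty chain $C\subset M_y$.

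If $M$ is weakly complete, then $M_y$ is weakly compact, and the finite intersection property gives the lower bound.

If $Y$ is reflexive and $M$ is closed, let $x$ be a weak cluster point of the decreasing net $C$. It is a lower bound of $C$ and belongs to $\operatorname{cl}\operatorname{conv}C$. For each $z\in\operatorname{conv}C$, some $z'\in C$ satisfies $0\le_Dz'-x\le_Dz-x$. Normality gives $x\in\operatorname{cl}C\subset M_y$. $\square$

From now on we use (b) as the definition, and we scale testing families into $B_{Y^*}$.

**Theorem 3.1 (GENERAL ESTIMATES).** Testing families exist if and only if $D$ is normal. In that case:

(a) $\operatorname{bp}(D)=1$ if $D$ has the angle property.

(b) $\operatorname{bp}(D)\ge\operatorname{cov}(\mathcal N)$ if $D$ does not have the angle property.

(c) $\operatorname{bp}(D)\le\operatorname{non}(\mathcal M)$ if $Y$ is separable.

*Proof.* If $D$ is normal, then $D^+$ is a testing family, by uniform boundedness and $Y^*=D^+-D^+$. The converse and part (a) follow from Proposition 3.1.

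Part (b). Since $0\in\operatorname{cl}\operatorname{conv}S_D$, there are measurable finitely valued mappings $v_n:[0,1]\to S_D$ with $\|\int_0^1v_n\|\le4^{-n}$. For $\xi\in D^+$, the nonnegative function $\sum_n2^n\xi(v_n(\cdot))$ is integrable, so it is finite almost everywhere. If $|\Xi|<\operatorname{cov}(\mathcal N)$, there is a point $t$ at which it is finite for all $\xi\in\Xi$. Then each $\xi\in\Xi$ is bounded on the unbounded set $\{2^nv_n(t):n\in\mathbb N\}$.

Part (c). With the weak$^*$ topology, $K=D^+\cap B_{Y^*}$ is a perfect compact metrizable space. Let $\Xi\subset K$ be nonmeager and of size $\operatorname{non}(\mathcal M)$. If $A\subset D$ is unbounded, some $\xi_0\in K$ is unbounded on $A$. So is $(1-t)\xi+t\xi_0$ for all $\xi\in K$ and $0<t\le1$. Hence the closed sets $\{\xi\in K:\sup_A\xi\le m\}$ are nowhere dense, and they do not cover $\Xi$. $\square$

**Remark 3.1.** The category argument in (c) and the random choice in (b) are cone versions of ideas used for barrelled spaces in [6, 16].

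## 4 Repeated averages in the order cone

**Assumption (A1).** There is a sequence $(d_k)\subset S_D$ with the following property. If $s_1<s_2<\cdots$ and $u_i\in S_D$ is a nonnegative combination of the vectors $d_k$, $k\in s_i$, then $u_i\to0$ weakly.

**Assumption (A2).** There is $\varepsilon_0>0$ such that, for every sequence $(v_l)\subset S_D$ and every $w\in\mathbb N$, some $\xi\in B_{Y^*}$ satisfies $\xi(v_l)>\varepsilon_0$ for at least $w$ indices $l$.

**Lemma 4.1.** Let $D$ be normal.

(a) If $Y$ is Asplund and $D$ does not have the angle property, then (A1) holds.

(b) If (A1) holds, then $\operatorname{bp}(D)\ge\mathfrak b$.

(c) If (A2) fails, then $\operatorname{bp}(D)\ge\operatorname{non}(\mathcal M)$.

*Proof.* Part (a). There is a separable closed subspace $Z$ with $0\in\operatorname{cl}\operatorname{conv}(S_D\cap Z)$. Every positive functional then has infimum 0 on $S_D\cap Z$. Choose $g_i\in Y^*$ whose restrictions are dense in $Z^*$. By normality there are $\xi_i\in D^+$ with $|g_i|\le\xi_i$ on $D$. Take $d_k\in S_D\cap Z$ with $\sum_{i\le k}\xi_i(d_k)\le2^{-k}$.

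If $u\in S_D$ is a nonnegative combination of the vectors $d_k$, $k>m$, its coefficients are at most the normality constant $c$. Thus $|g_i(u)|\le c2^{-m}$ for $i\le m$, and (A1) follows.

Part (b). The sequence $(d_k)$ is weakly null. If $|\Xi|<\mathfrak b$, there is therefore $h\in\mathbb N^{\mathbb N}$ such that each $\xi\in\Xi$ satisfies $\xi(d_{h(n)})\le1/n$ for almost all $n$. The set $\{nd_{h(n)}:n\in\mathbb N\}$ shows that $\Xi$ is not a testing family.

Part (c). For each $n$ there are $w(n)$ and $(v_{n,l})_l\subset S_D$ such that $\{l:\xi(v_{n,l})>1/n\}$ has at most $w(n)$ elements for every $\xi\in B_{Y^*}$. If $|\Xi|<\operatorname{non}(\mathcal M)$, Lemma 2.1 gives $e$ such that each $\xi\in\Xi$ is bounded on $\{nv_{n,e(n)}:n\in\mathbb N\}$. $\square$

The two assumptions can hold together, as they do for the positive cone of Tsirelson's space. This is the case that remains to be treated.

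We use a variant of the repeated averages of [1]. For $0<\beta<\omega_1$, fix a nondecreasing sequence of ordinals $\beta(p)<\beta$ with $\sup_p(\beta(p)+1)=\beta$. A *$\beta$-string* is a finite sequence $r_1<\dots<r_m$ of finite sets, with positive weights of sum 1, defined as follows.

- A 0-string is a single set with weight 1.
- For $\beta>0$, a $\beta$-string is a concatenation of $p=\min r_1$ successive $\beta(p)$-strings, called its *constituents*, with their weights divided by $p$.

By induction, every infinite sequence $r_1<r_2<\cdots$ has exactly one initial segment that is a $\beta$-string, and its weights are uniquely determined. If $\beta>0$, the weight of $r_1$ is at most $1/\min r_1$.

**Lemma 4.2.** Let $\beta<\omega_1$.

(a) For fixed $r_1$, the tree of all $\tau$ such that $(r_1)^\frown\tau$ is an initial segment of a $\beta$-string has rank less than $\omega^\beta$.

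(b) Let $\mathcal H$ be a well-founded tree of finite subsets of $\mathbb N$, with rank function $\rho$. Let $s_1<s_2<\cdots$, $\varepsilon>0$ and $a\in\mathbb N$. There are $b>a$ and a $\beta$-string formed by some of the sets $s_i$, $a<i\le b$, whose weights $\lambda$, viewed as a measure on the indices $i$, satisfy
$$H\in\mathcal H,\ \lambda(H)>\varepsilon\ \Longrightarrow\ \rho(H\cap[1,b])+\omega^\beta\le\rho(H\cap[1,a]).\tag{1}$$

*Proof.* Part (a). We assign an ordinal $o_\beta(\tau)$ to each nonempty initial segment $\tau$ of a $\beta$-string. Put $o_0=0$. If $\beta>0$ and $\tau$ ends with a nonempty initial segment $\tau'$ of the $l$-th of its $p$ constituents, put
$$o_\beta(\tau)=\omega^{\beta(p)}(p-l)+o_{\beta(p)}(\tau').$$
By induction, $o_\beta<\omega^\beta$ and $o_\beta$ decreases strictly under proper extension.

Part (b). For $\beta=0$, take $s_{a+1}$ and $b=a+1$. Let $\beta>0$ and argue by induction. Write each of the finitely many ordinals $\rho(H\cap[1,a])$ as $\omega^\beta\mu+\nu$ with $\nu<\omega^\beta$. Choose $w\in\mathbb N$ and then $i_0>a$ so that $p=\min s_{i_0}$ satisfies $p\ge2w/\varepsilon$ and all these remainders $\nu$ are less than $\omega^{\beta(p)}w$.

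As first constituent take the $\beta(p)$-string that is an initial segment of $(s_i)_{i\ge i_0}$. Obtain the other $p-1$ constituents by successive applications of the induction hypothesis with $\varepsilon/2$. Let $b$ be the endpoint of the last step.

If $\lambda(H)>\varepsilon$, at least $w$ of these $p-1$ constituents give $H$ a mass greater than $\varepsilon/2$, since otherwise $\lambda(H)\le w/p+\varepsilon/2\le\varepsilon$. Hence
$$\rho(H\cap[1,b])+\omega^{\beta(p)}w\le\rho(H\cap[1,a])=\omega^\beta\mu+\nu.$$
It follows that $\rho(H\cap[1,b])<\omega^\beta\mu$, which gives (1). $\square$

Fix $(d_k)$ as in (A1). A *block front* is a pair $(\mathcal B,u)$, where $\mathcal B$ is a front and each $u(s)\in S_D$ is a nonnegative combination of the vectors $d_k$, $k\in s$. We say that $\xi\in B_{Y^*}$ *catches* $s\in\mathcal B$ if
$$\xi(u(s))\ge1/\min s.$$

The next result builds a new vector from given blocks. Any functional that catches it must catch one of the blocks and reveal a prescribed integer there.

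**Proposition 4.1.** Assume (A1) and (A2). Let $(\mathcal B,u)$ be a block front and let $L\subset\mathbb N$ be infinite. There are an infinite set $L'\subset L$, a block front $(\mathcal B',u')$ and integers $\ell(\xi,I)\in\mathbb N$, defined for $\xi\in B_{Y^*}$ and finite intervals $I$, with the following property.

Let $j\in L'$, let $I_1<I_2<\cdots$ be finite intervals, and let $s_i\in\mathcal B$ with $s_i\subset I_i\cap L'$. Then there is $s\in\mathcal B'$, the union of $\{j\}$ and finitely many sets $s_i>j$, such that every $\xi$ catching $s$ catches some $s_i\subset s$ with $\ell(\xi,I_i)=j$.

*Proof.* For $\eta>0$ and $A\subset\mathbb N$, let $T(\eta,A)$ be the tree of sequences $r_1<\dots<r_m$ of members of $\mathcal B$ contained in $A$ such that some $\xi\in B_{Y^*}$ satisfies $\xi(u(r_i))\ge\eta$ for all $i$. It is well-founded by (A1) and weak$^*$ compactness. Fix $\beta_0<\omega_1$ such that all these trees have rank less than $\omega^{\beta_0}$.

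Given intervals $I_1<I_2<\cdots$, let $\mathcal H$ be the tree of finite sets $H$ for which $T(\eta,A)$ has a member $(r_i)_{i\in H}$ with $r_i\subset I_i$. Assign to $H$ the largest rank of these finitely many members. This assignment decreases strictly under extension, so the rank of $\mathcal H$ is at most that of $T(\eta,A)$. For $\xi\in B_{Y^*}$, the set
$$H_\xi=\{i:\xi(u(r))\ge\eta\text{ for some }r\in\mathcal B,\ r\subset I_i\cap A\}$$
is finite and belongs to $\mathcal H$. If $s_i\in\mathcal B$, $s_i\subset I_i\cap A$ and $\lambda$ is a finitely supported probability, then
$$\xi\Big(\sum_i\lambda_iu(s_i)\Big)\le\lambda(H_\xi)+\eta.\tag{2}$$
When no intervals are prescribed, we take $I_i=[\min s_i,\max s_i]$.

*Step 1: stabilization.* The unions of the $\beta$-strings of members of $\mathcal B$ form a front $\mathcal B^\beta$. For $r\in\mathcal B^\beta$, let $x_\beta(r)$ be the weighted mean of the vectors $u(r_i)$ along its string. It is nonzero because $D$ is pointed.

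By the theorem of Nash-Williams and a diagonal argument, there are an infinite set $L_1\subset L$ and numbers $c_\beta$, $\beta\le\beta_0$, such that
$$\|x_\beta(r)\|\to c_\beta\quad\text{as }\min r\to\infty,\quad r\in\mathcal B^\beta,\ r\subset L_1.$$
Clearly $c_0=1$. For each $\eta$, Lemma 4.2(b) gives $\beta_0$-strings arbitrarily far out in $L_1$ with $\lambda(H_\xi)\le\eta$ for all $\xi$. By (2), $c_{\beta_0}=0$. Let $\beta^*>0$ be the least ordinal with $c_{\beta^*}=0$.

*Step 2: for each $\eta\in(0,1]$ there is $m$ such that $T(\eta,L_1\cap(m,\infty))$ has rank less than $\omega^{\beta^*}$.*

Take $r_1\in\mathcal B$ contained in $L_1$ with $\min r_1\ge4/\eta$. Choose it so far out that $\|x_{\beta^*}(r)\|<\eta/2$ whenever $r\subset L_1$ and $\min r\ge\min r_1$. Put $m=\max r_1$.

Let $\tau$ belong to the tree, with witness $\xi$, and extend $(r_1)^\frown\tau$ to an infinite sequence of members of $\mathcal B$ in $L_1$. Its initial $\beta^*$-string cannot be contained in $(r_1)^\frown\tau$, since $\xi$ would be at least $\eta-2/\min r_1\ge\eta/2$ on its mean. Thus $(r_1)^\frown\tau$ is an initial segment of that string, and Lemma 4.2(a) applies.

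*Step 3: $\beta^*$ is a limit ordinal.*

Suppose that $\beta^*=\beta+1$. Then $c_\beta>0$. Take $\eta\in(0,1]$ with $4\eta/c_\beta<\varepsilon_0$. The tree of Step 2 has rank less than $\omega^\beta w$ for some $w\in\mathbb N$.

Apply Lemma 4.2(b) repeatedly with $\varepsilon=\eta$ to obtain successive $\beta$-strings in $L_1\cap(m,\infty)$, with means $v_1,v_2,\dots$ By (1) and (2), each $\xi\in B_{Y^*}$ exceeds $2\eta$ at fewer than $w$ of these means. Since $\|v_l\|\ge c_\beta/2$ for large $l$, a tail of the sequence $(v_l/\|v_l\|)$ contradicts (A2).

*Step 4: the construction.* By Steps 2 and 3, for each $j\in\mathbb N$ there are $\beta_j<\beta^*$ and $m_j\ge j$ such that, with $A_j=L_1\cap(m_j,\infty)$,

- $T(1/j,A_j)$ has rank less than $\omega^{\beta_j}$;
- $\|x_{\beta_j}(r)\|\ge c_{\beta_j}/2>0$ for all $r\in\mathcal B^{\beta_j}$ contained in $A_j$.

Put $\eta_j=c_{\beta_j}/(6j)$. Choose an infinite set $L'\subset L_1$ such that $1/j'\le\eta_j$ whenever $j<j'$ belong to $L'$. The intervals $[\eta_j,1/j)$, $j\in L'$, are then pairwise disjoint. Define $\ell(\xi,I)=j$ if $j\in L'$ and
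$$\max\{\xi(u(r)):r\in\mathcal B,\ r\subset I\cap L'\}\in[\eta_j,1/j),$$
and $\ell(\xi,I)=1$ in all other cases. Finally, put
$$\mathcal B'=\{\{j\}\cup r:j\in\mathbb N,\ j<r\in\mathcal B^{\beta_j}\},\qquad u'(\{j\}\cup r)=\frac{x_{\beta_j}(r)}{\|x_{\beta_j}(r)\|}.$$

Let $j$, $I_i$ and $s_i$ be as in the statement. Discarding finitely many terms, assume that $I_1>m_j$. Form the sets $H_\xi$ with $\eta=1/j$ and $A=A_j$. Lemma 4.2(b) gives a $\beta_j$-string of sets $s_i$, with union $r$, such that $\lambda(H_\xi)\le\eta_j$ for all $\xi$. Let $s=\{j\}\cup r$.

If $\xi$ catches $s$, then $\xi(x_{\beta_j}(r))\ge3\eta_j$. Hence the string has a term $s_i$ with $i\notin H_\xi$ and $\xi(u(s_i))\ge\eta_j$. These two facts give $\ell(\xi,I_i)=j$. Moreover, $\min s_i\in L'$ exceeds $j$, so $\eta_j\ge1/\min s_i$ and $\xi$ catches $s_i$. $\square$

## 5 The exact number of scalar bounds

**Theorem 5.1 (LOWER BOUND IN ASPLUND SPACES).** Let $Y$ be an Asplund space and suppose that $D$ does not have the angle property. If $\Xi\subset D^+$ and $|\Xi|<\operatorname{non}(\mathcal M)$, then there is a nonempty, closed and weakly complete set $M\subset Y$ with no strong minimal point, on which every $\xi\in\Xi$ is bounded.

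*Proof.* By the first paragraph of the proof of Proposition 3.1, it suffices to show that $\Xi$ is not a testing family. Suppose that it is, and assume that $\Xi\subset B_{Y^*}$. Then $D$ is normal. By Lemma 4.1, (A1) and (A2) hold and $\mathfrak b\le|\Xi|$.

For $\zeta\in B_{Y^*}$ and $n\in\mathbb N$, consider the finite set
$$F_n(\zeta)=\{k:\zeta(d_k)\ge1/n\}.$$
For fixed $n$, the subsets of these sets form a tree, which is well-founded by weak$^*$ compactness. Let $\rho_n$ be its rank function, and fix a countable ordinal $\alpha_0>\sup_n\rho_n(\emptyset)$. We shall find a node of rank at least $\alpha_0$.

*Step 1: a hierarchy of block fronts.* We define block fronts $(\mathcal B_\alpha,u_\alpha)$ and infinite sets $L_\alpha$ for $\alpha\le\alpha_0$. Let $\mathcal B_0$ consist of the singletons, with $u_0(\{k\})=d_k$ and $L_0=\mathbb N$. Proposition 4.1, applied at stage $\alpha$, gives $(\mathcal B_{\alpha+1},u_{\alpha+1})$, $L_{\alpha+1}$ and a function $\ell_\alpha$.

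For a limit ordinal $\alpha$, let $L_\alpha$ be an infinite set almost contained in all the earlier ones, and put
$$\mathcal B_\alpha=\{\{j\}\cup s:j<s\in\mathcal B_{\alpha(j)}\},\qquad u_\alpha(\{j\}\cup s)=u_{\alpha(j)}(s).$$
Write $L=L_{\alpha_0}$. Then $L\setminus L_\alpha$ is finite for every $\alpha\le\alpha_0$.

*Step 2: a sequence that the functionals cannot guess.* Take $P_\gamma$ and $\mathcal P$ from Lemmas 2.2 and 2.3. Write $\alpha_0$ as an increasing union of sets $\Lambda_t$ with $|\Lambda_t|\le t$.

For $\xi,\zeta\in B_{Y^*}$ and $\Pi\in\mathcal P$, let $S_{\xi,\zeta,\Pi}(t)$ be the set of all integers $\ell_\alpha(\xi,I)$ such that:

- $\alpha\in\Lambda_t$;
- $I\in P_\gamma$ for some $\gamma\in\Pi(t)$;
- for some $n\le t$, the set $F_n(\zeta)\cap(t,\infty)$ is nonempty and its least element lies in $I$.

This set has at most $t^3$ elements. Since $|\Xi\times\Xi\times\mathcal P|<\operatorname{non}(\mathcal M)$, Lemma 2.1 gives $e(t)\in L\cap(t,\infty)$ such that
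$$e(t)\notin S_{\xi,\zeta,\Pi}(t)\text{ for almost all }t,\qquad\forall\,\xi,\zeta\in\Xi,\ \Pi\in\mathcal P.\tag{3}$$

*Step 3: good slaloms.* Let $s\in\mathcal B_\alpha$, $s\subset L$ and $a<s$. We call the pair $(a,s)$ *$(\alpha,\Pi)$-good* if, for every $\xi\in B_{Y^*}$ that catches $s$, there is $k\in s$ such that for all $\zeta\in B_{Y^*}$ and $n\le a$,
$$\Big(k\in F_n(\zeta)\ \text{ and }\ e(t)\notin S_{\xi,\zeta,\Pi}(t)\ \ \forall t\ge a\Big)\ \Longrightarrow\ \rho_n(F_n(\zeta)\cap[1,a])\ge\alpha.\tag{4}$$
We call $\Pi$ *$\alpha$-good* if such a pair exists for every $a$.

A good pair remains good when $a$ is decreased, so it is enough to consider large $a$. Consequently, if $\Pi$ is $\alpha$-good and $\Pi\subset^*\Pi'$, then $\Pi'$ is $\alpha$-good. Every member of $\mathcal P$ is 0-good.

*Step 4: if $\alpha\le\alpha_0$ is a limit ordinal and $\Pi$ is $\beta$-good for all $\beta<\alpha$, then $\Pi$ is $\alpha$-good.*

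Fix $a$. Only finitely many ordinals have the form $\rho_n(F)$ with $n\le a$ and $F\subset[1,a]$. Choose $j\in L$, $j>a$, such that $\alpha(j)$ exceeds all those among them that are less than $\alpha$. Take an $(\alpha(j),\Pi)$-good pair $(j,s)$.

A functional that catches $\{j\}\cup s\in\mathcal B_\alpha$ also catches $s$. For the corresponding $k$, the premise of (4) gives
$$\rho_n(F_n(\zeta)\cap[1,a])\ge\rho_n(F_n(\zeta)\cap[1,j])\ge\alpha(j).$$
By the choice of $j$, the left side is at least $\alpha$. Thus $(a,\{j\}\cup s)$ is $(\alpha,\Pi)$-good.

*Step 5: let $\alpha<\alpha_0$ and let $\Pi$ be $\alpha$-good. There is $\varphi_\alpha(\Pi)<\mathfrak b$ such that $\Pi'\in\mathcal P$ is $(\alpha+1)$-good whenever $\Pi\subset^*\Pi'$ and some $\gamma\ge\varphi_\alpha(\Pi)$ belongs to almost all $\Pi'(t)$.*

Choose $(\alpha,\Pi)$-good pairs with $a_1<s_1<a_2<s_2<\cdots$. Let $\varphi_\alpha(\Pi)$ be the threshold that Lemma 2.2 gives for the sets $\{a_i\}\cup s_i$. Take $\Pi'$ and $\gamma$ as in the claim. Passing to a subsequence, we have intervals $I_1<I_2<\cdots$ of $P_\gamma$ with $\{a_i\}\cup s_i\subset I_i$.

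Let $a$ be so large that
$$\alpha\in\Lambda_a,\qquad\gamma\in\Pi'(a),\qquad L\cap(a,\infty)\subset L_{\alpha+1},\qquad\Pi(t)\subset\Pi'(t)\ \ \forall t\ge a.$$
Put $j=e(a)$ and discard finitely many terms so that $I_1>j$. Let $s\in\mathcal B_{\alpha+1}$ be given by Proposition 4.1. Then $s\subset L$ and $a<s$. We check that $(a,s)$ is $(\alpha+1,\Pi')$-good.

Suppose that $\xi$ catches $s$. Then it catches some $s_i\subset s$ with $\ell_\alpha(\xi,I_i)=e(a)$. Let $k\in s_i$ be provided by the good pair $(a_i,s_i)$. Let $\zeta$ and $n\le a$ satisfy the premise of (4) for $a$ and $\Pi'$, and write $F=F_n(\zeta)$. The premise also holds for $a_i$ and $\Pi$, so
$$\rho_n(F\cap[1,a_i])\ge\alpha.$$

Let $x=\min(F\cap(a,\infty))$, so that $x\le k\in I_i$. If $x\in I_i$, then $e(a)=\ell_\alpha(\xi,I_i)\in S_{\xi,\zeta,\Pi'}(a)$, contrary to the premise. Hence $a<x<\min I_i\le a_i$. Therefore $F\cap[1,a]$ is a proper initial segment of $F\cap[1,a_i]$, and its rank is at least $\alpha+1$.

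*Step 6: the contradiction.* Let $\varphi(\Pi)$ be the supremum of $\varphi_\alpha(\Pi)$ over those $\alpha<\alpha_0$ for which $\Pi$ is $\alpha$-good. It is less than $\mathfrak b$, because $\mathfrak b$ is regular and uncountable. Take $(\Pi_\alpha)$ from Lemma 2.3. By Steps 3–5 and induction, $\Pi_\alpha$ is $\alpha$-good for all $\alpha\le\alpha_0$. Put $\Pi=\Pi_{\alpha_0}$ and choose an $(\alpha_0,\Pi)$-good pair $(n,s_n)$ for each $n$.

The set $\{(\min s_n)\,u_{\alpha_0}(s_n):n\in\mathbb N\}\subset D$ is unbounded. Since $\Xi$ is a testing family, some $\xi\in\Xi$ catches $s_n$ for all $n$ in an infinite set $A$. For $n\in A$, let $k_n\in s_n$ be the point given by (4) for this $\xi$.

The set $\{nd_{k_n}:n\in A\}\subset D$ is unbounded too. Hence some $\zeta\in\Xi$ satisfies $k_n\in F_n(\zeta)$ for infinitely many $n\in A$. For a sufficiently large such $n$, (3) and (4) give
$$\rho_n(F_n(\zeta)\cap[1,n])\ge\alpha_0>\rho_n(\emptyset),$$
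which is impossible. $\square$

**Corollary 5.1 (EXACT NUMBER OF SCALAR BOUNDS).** Let $Y^*$ be separable and let $D$ be normal. Then
$$\operatorname{bp}(D)=\begin{cases}1&\text{if $D$ has the angle property,}\\ \operatorname{non}(\mathcal M)&\text{otherwise.}\end{cases}$$
If $Y$ is also reflexive, the same formula holds when weakly complete sets are replaced by closed sets in Definition 3.1.

*Proof.* Combine Proposition 3.1 with Theorems 3.1 and 5.1. $\square$

**Remark 5.1.** Closed pointed cones in separable Banach spaces are based. Thus, in spaces with separable dual, Corollary 5.1 covers all the nontrivial cones of [7, Corollary 5.2]. The boundedness hypothesis there can always be reduced to $\operatorname{non}(\mathcal M)$ functionals. Any further reduction forces the angle property, which is the case of [7, Theorem 5.4(d)]. For example, whether $\aleph_1$ bounds suffice for the positive cone of $L^2[0,1]$, or of Tsirelson's space, is independent of ZFC.

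**Remark 5.2.** Convex scalarizations do not lower the number. Under the hypotheses of Theorem 5.1, let $D$ be normal and consider fewer than $\operatorname{non}(\mathcal M)$ proper lower semicontinuous convex functions on $Y$. Each has a continuous affine minorant, whose linear part is a difference of two positive functionals. Applying the theorem to these functionals gives a closed, weakly complete set without strong minimal points on which all the given functions are bounded from below.

## 6 An example outside the class of Asplund spaces

Let $Y$ be the $\ell_1$-sum of the spaces $\ell_\infty^n$. Its elements are the arrays $y=(y(n,k))_{1\le k\le n}$ with
$$\|y\|=\sum_n\max_k|y(n,k)|<\infty.$$
Let $D$ be the cone of nonnegative arrays. It is normal. It does not have the angle property, because the mean of the $n$ unit vectors of the $n$-th row has norm $1/n$.

**Theorem 6.1.** If ZFC is consistent, then so is ZFC together with $\operatorname{bp}(D)=\aleph_1<\operatorname{non}(\mathcal M)$ for this cone.

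*Proof.* A *weight* is a nonnegative array $v$ with sum at most 1 and at most one nonzero entry in each row. For $x\in\mathbb N^{\mathbb N}$, put $\bar x(n)=\min\{x(n),n\}$ and
$$\xi_x(y)=\sum_ny(n,\bar x(n)),\qquad\operatorname{err}(v,x)=\sum_n\sum_{k\ne\bar x(n)}v(n,k).$$
Let $W_j$ be the countable set of finitely supported rational weights of sum 1 that vanish on the first $2^j$ rows. The product $Z=\prod_jW_j$ of discrete spaces is a copy of $\mathbb N^{\mathbb N}$. Define $R=\bigcup_mR_m$ by
$$x\,R_m\,z\iff\operatorname{err}(z_j,x)\ge1/m\quad\forall j\ge m.$$
Each $R_m$ is closed, and its sections $\{x:x\,R_m\,z\}$ are nowhere dense. For every $z$, a uniformly random $\bar x$ satisfies $\bar x\,R\,z$ almost surely.

A ccc forcing is *$R$-good* if for each name $\dot z$ for an element of $Z$ there is a countable set $Z_0\subset Z$ with the following property: each ground model $x$ that is $R$-related to no member of $Z_0$ is forced not to be $R$-related to $\dot z$. For relations of the above kind, finite support iterations of $R$-good ccc forcings are $R$-good (Judah and Shelah [10]; see [8, §1.1]).

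*Step 1: Hechler forcing is $R$-good.* We use its tree version and the rank method of Baumgartner and Dordal [4]. A condition is a tree of finite sequences of integers with a stem, in which each node extending the stem has cofinitely many immediate successors. Conditions with the same stem are compatible.

Let $N$ be a countable elementary submodel containing $\dot z$, and let $x$ be $R$-related to no member of $Z\cap N$. If $(v_i)\in N$ is a sequence of weights and $v_i$ vanishes on the first $n_i$ rows, where $n_i\to\infty$, then
$$\liminf_i\operatorname{err}(v_i,x)=0.\tag{5}$$
Indeed, normalization and rational approximation give a subsequence and $z\in Z\cap N$ with $\operatorname{err}(v_{i_j},\cdot)\le\operatorname{err}(z_j,\cdot)+1/j$.

Fix $j$. A finite sequence $\sigma$ has rank 0 if there is $v\in W_j$ such that no condition with stem $\sigma$ forces $\dot z_j\ne v$. Otherwise, its rank is the least $\alpha$ such that infinitely many $\sigma^\frown i$ have rank less than $\alpha$.

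Every $\sigma$ has a rank. If not, there is a condition with stem $\sigma$ in which no node extending $\sigma$ has a rank. But the stem of an extension that decides $\dot z_j$ has rank 0.

We define weights $v^j_\sigma$ by recursion on the rank, inside $N$ and independently of $x$. For rank 0, take a witness $v$. For positive rank, choose an infinite set of indices $i$ such that $\sigma^\frown i$ has smaller rank and $v^j_{\sigma^\frown i}$ converges entrywise along this set. Let $v^j_\sigma$ be the limit. All these weights vanish on the first $2^j$ rows.

We claim that, for every $\varepsilon>0$,
$$\text{no condition with stem $\sigma$ forces }\operatorname{err}(\dot z_j,x)\ge\operatorname{err}(v^j_\sigma,x)+\varepsilon.\tag{6}$$
This is clear for rank 0. For positive rank, choose $n_i\to\infty$ in $N$ so slowly that the first $n_i$ rows of $v^j_{\sigma^\frown i}$ converge to $v^j_\sigma$ in $\ell_1$, along the chosen indices. Applying (5) to the remaining rows gives
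$$\liminf_i\operatorname{err}(v^j_{\sigma^\frown i},x)\le\operatorname{err}(v^j_\sigma,x).$$
A condition with stem $\sigma$ has extensions with stem $\sigma^\frown i$ for almost all $i$, so (6) follows by induction.

Finally, (5) gives $\liminf_j\operatorname{err}(v^j_\sigma,x)=0$ for each $\sigma$. By (6), no condition forces $x\,R_m\,\dot z$ for any $m$. This proves Step 1.

*Step 2: the model.* Over a model $V$ of the continuum hypothesis, iterate Hechler forcing $\omega_2$ times with finite supports. Each step adds a dominating real, so $\operatorname{non}(\mathcal M)\ge\mathfrak b\ge\aleph_2$ in the extension. By $R$-goodness and the Baire category theorem in $V$, for every $z\in Z$ in the extension there is $x\in V$ with $\liminf_j\operatorname{err}(z_j,x)=0$.

We show that $\Xi=\{\xi_x:x\in V\}$, which has size $\aleph_1$, is a testing family. Suppose that each member of $\Xi$ is bounded on an unbounded set $A\subset D$. Then each coordinate is bounded on $A$, so there are $y_j\in A$ with
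$$c_j=\sum_{n>2^j}\max_ky_j(n,k)\ge j.$$
Keep one largest entry of $y_j$ in each row $n>2^j$, divide by $c_j$, and approximate the resulting weight within $1/4$ in $\ell_1$ by some $z_j\in W_j$. There is $x\in V$ with $\operatorname{err}(z_j,x)<1/4$ for infinitely many $j$. For these $j$ we get $\xi_x(y_j)\ge c_j/2\ge j/2$, a contradiction.

Thus $\operatorname{bp}(D)\le\aleph_1$, and equality follows from Theorem 3.1(b). $\square$

**Remark 6.1.** For a normal cone without the angle property in an arbitrary separable Banach space, Theorem 3.1 gives $\operatorname{cov}(\mathcal N)\le\operatorname{bp}(D)\le\operatorname{non}(\mathcal M)$. In the model of Theorem 6.1 the two ends are different and both are attained. We do not determine $\operatorname{bp}(D)$ for every such cone.

## References

[1] S. A. Argyros, S. Mercourakis, A. Tsarpalias. Convex unconditionality and summability of weakly null sequences, *Israel J. Math.* 107:157–193, 1998.

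[2] H. Attouch, H. Riahi. Stability results for Ekeland's ε-variational principle and cone extremal solutions, *Math. Oper. Res.* 18(1):173–201, 1993.

[3] T. Bartoszyński, H. Judah. *Set theory. On the structure of the real line*, A K Peters, Wellesley, 1995.

[4] J. E. Baumgartner, P. Dordal. Adjoining dominating functions, *J. Symbolic Logic* 50:94–101, 1985.

[5] E. Bishop, R. R. Phelps. The support functionals of a convex set, *Proc. Sympos. Pure Math.* 7:27–35, 1963.

[6] W. Brian, C. Stuart. Small-dimensional normed barrelled spaces, arXiv:2410.13970, 2024.

[7] F. Flores-Bazán, C. Gutiérrez, V. Novo. A Brézis–Browder principle on partially ordered spaces and related ordering theorems, *J. Math. Anal. Appl.* 375:245–260, 2011.

[8] M. Goldstern, J. Kellner, S. Shelah. Cichoń's maximum, *Ann. of Math.* 190:113–143, 2019.

[9] A. Göpfert, H. Riahi, C. Tammer, C. Zălinescu. *Variational methods in partially ordered spaces*, Springer-Verlag, New York, 2003.

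[10] H. Judah, S. Shelah. The Kunen–Miller chart (Lebesgue measure, the Baire property, Laver reals and preservation theorems for forcing), *J. Symbolic Logic* 55:909–927, 1990.

[11] C. St. J. A. Nash-Williams. On well-quasi-ordering transfinite sequences, *Proc. Cambridge Philos. Soc.* 61:33–39, 1965.

[12] K. F. Ng, X. Y. Zheng. Existence of efficient points in vector optimization and generalized Bishop–Phelps theorem, *J. Optim. Theory Appl.* 115(1):29–47, 2002.

[13] S. A. Saxon, L. M. Sánchez Ruiz. Optimal cardinals for metrizable barrelled spaces, *J. London Math. Soc.* 51:137–147, 1995.

[14] H. H. Schaefer. *Topological vector spaces*, Springer-Verlag, New York, 1971.

[15] S. Shelah. Advances in cardinal arithmetic, in *Finite and infinite combinatorics in sets and logic*, Kluwer, Dordrecht, 355–383, 1993.

[16] D. Sobota. A small remark on small-dimensional normed barrelled spaces, arXiv:2511.13355, 2025.

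[17] Y. Sonntag, C. Zălinescu. Comparison of existence results for efficient points, *J. Optim. Theory Appl.* 105(1):161–188, 2000.
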